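# The limits of q-ratio sparsity and entropy minimization for oversampled DCT matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhou and Yu proposed recovering a sparse signal by minimizing its $q$-ratio sparsity, the exponential of a Rényi entropy. We determine how far the global minimizers of such models can go on $m\times N$ oversampled discrete cosine transform (DCT) matrices. For a fixed oversampling factor $F>2$ and an increasing, strictly concave $\phi$, the behavior of the entropy $\sum_n\phi(|z_n|/\|z\|_1)$ is decided by the series $\sum_j\min_{0<t\le1}\{\phi(t)+j^{-2}\log(1/t)\}$. If it converges, as it does for the Rényi entropies, then for $N\ge C_Fm$ the number of equal spikes that can be recovered is bounded independently of $m$. If it diverges, any fixed number of equal spikes is recovered with high probability from $O(\log N)$ random measurements. The proof uses a rearrangement inequality for sequences with a spectral gap. For the $q$-ratio sparsity we also find sharp thresholds, uniformly in $0<q\le\infty$, in terms of an explicit function $K=K(q\log F)$. These hold for random frequencies when $F\to\infty$, $N\ge Fm$ and $m/(K\log N)\to\infty$.

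**Keywords**: Compressive sensing, $q$-ratio sparsity, oversampled DCT, spectral gap, Turán's lemma

**Mathematics Subject Classification (2010)**: 94A12, 94A20, 42A05.

## 1 Introduction

Compressive sensing seeks a sparse vector $x\in\mathbb R^N$ from $m\ll N$ measurements $Ax$, see [7]. The standard decoder minimizes the $\ell_1$ norm, and the scale invariant ratio $\ell_1/\ell_2$ is one of its best known non-convex competitors [14, 17]. Zhou and Yu [19] placed this ratio in the family
$$\min_{z\ne0}\ s_q(z)=\Big(\frac{\|z\|_1}{\|z\|_q}\Big)^{\frac q{q-1}}\quad\text{subject to}\quad Az=Ax. \tag{1}$$
Their analysis covers $1<q\le\infty$ and is governed by
$$\kappa_q(A)=\min\{s_q(h):h\in\ker(A)\setminus\{0\}\}.$$
They recover all $k$-sparse signals when $\kappa_q(A)>3^{q/(q-1)}k$, and their constrained minimal singular value $\rho_{q,s}(A)$ is positive exactly when $s<\kappa_q(A)$. From experiments with oversampled DCT matrices they conclude that the model is robust to coherence. They leave open both sharper recovery conditions and the range $0<q\le1$.

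The global guarantees in [17, 19], and the recent ones for $\ell_p/\ell_q$ in [18], assume a large norm ratio on the kernel or a restricted isometry property. For oversampled DCT matrices, [14, 19] estimated the kernel ratio numerically. Entropy functions were also used as penalties in [8]. In super-resolution, [5, 6] showed that the noise amplification for $k$ spikes grows like the $(2k-1)$-th power of the oversampling factor. Such estimates concern sparse vectors, whereas the kernel vectors that determine $\kappa_q(A)$ have entries on many scales.

We make three contributions.

1. We bound the decay of the decreasing rearrangement of a sequence with a spectral gap, with the optimal order in the length of the gap (Theorem 1).
2. For each fixed $F>2$, we characterize the concave entropies for which more measurements allow arbitrarily many equal spikes to be recovered (Theorem 2). No Rényi entropy of positive order is among them.
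3. As $F\to\infty$, with enough rows and columns, we compute $\kappa_q(A)$ and the recovery thresholds of (1) for random frequencies and all $q$ at once (Theorem 3). For large $k$, uniform recovery ends at $q\sim1/(k\log F)$, and recovery of $k$ well separated equal spikes ends at $q\sim2/(k\log F)$.

All results concern global minimizers. A local algorithm may still stop at the true signal when it is not a global minimizer.

Section 2 introduces the entropies and their null space conditions. Section 3 develops the tools. Sections 4 and 5 treat fixed and large $F$, respectively, and Section 6 concludes.

Vectors are indexed by $n=0,\dots,N-1$, and $m<N$. We write
$$\hat g(\omega)=\sum_{n\ge0}g_n\cos(n\omega),\qquad M_g(a)=\max_{0\le\omega\le a}|\hat g(\omega)|,$$
so that $\|g\|_\infty/2\le M_g(\pi)\le\|g\|_1$. Put $\theta=2\pi/F$. An *oversampled DCT matrix* has entries $m^{-1/2}\cos(n\omega_i)$ with frequencies $\omega_1,\dots,\omega_m\in[0,\theta]$. It is *random* if the frequencies are independent and uniform, as in [19]. Thus $h\in\ker(A)$ means that $\hat h(\omega_i)=0$ for all $i$. The moduli of the entries of $g$ in decreasing order are $g_1^*\ge g_2^*\ge\cdots$, and $\operatorname{sinc}t=\sin t/t$. A *solution* is a global minimizer, and $x$ is *recovered* if it is the only solution.

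## 2 q-ratio sparsity and general entropies

For $z\neq0$ let $\pi_n(z)=|z_n|/\|z\|_1$. Then $s_q(z)=(\sum_n\pi_n(z)^q)^{1/(1-q)}$, with $q=1,\infty$ understood as limits. This quantity is non-increasing in $q$, and it equals $k$ for $k$ spikes of equal modulus [11, 19].

**Definition 1.** A *generator* is a continuous, increasing, strictly concave function $\phi$ on $[0,1]$ with $\phi(0)=0$ and $\phi(1)=1$. Its entropy is $H_\phi(z)=\sum_n\phi(\pi_n(z))$. It is *supermultiplicative* if $\phi(st)\ge\phi(s)\phi(t)$.

We consider the problem
$$\min_{z\neq0}\ H_\phi(z)\quad\text{subject to}\quad Az=Ax. \tag{2}$$
It is equivalent to (1) when $\phi(t)$ is $t^q$ for $q<1$, $t\log(e/t)$ for $q=1$, or $(qt-t^q)/(q-1)$ for $1<q<\infty$.

**Proposition 1.** *Let $x\neq0$ have support $S$ of size $k$.*

1) *If $H_\phi(h)<H_\phi(x)$ for some non-zero $h\in\ker(A)$, then $x$ is not a solution of (2). The same holds for $s_q$ and (1), for every $0<q\le\infty$.*

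2) *If $\pi_n(x)\ge\delta>0$ on $S$, and $H_\phi(h)>3\phi(\delta)/\delta$ for all non-zero $h\in\ker(A)$, then $x$ is recovered.*

3) *If $\phi$ is supermultiplicative and $\phi(1/2)\sum_{n\notin S}\phi(\pi_n(h))>k$ for all non-zero $h\in\ker(A)$, then $x$ is recovered.*

**Remark.** Part 1) is the observation in [14, Proposition 1] and [19, Proposition 4]. For $\phi(t)=t^q$, the condition in 3) reads
$$\|h_{S^c}\|_q^q>2^qk\quad\text{for all }h\in\ker(A)\text{ with }\|h\|_1=1. \tag{3}$$

**Proof.** Part 1) holds because $\pi(x+th)\to\pi(h)$ as $t\to\infty$.

For the other parts, normalize $\|x\|_1=1$ and let $z=x+h$ with $0\neq h\in\ker(A)$. Either hypothesis excludes $z=0$. Put $t=\min\{1,\|h\|_1\}$ and $d_n=(\pi_n(x)-\pi_n(z))_+$. Since $\|\pi(x)-\pi(z)\|_1\le2\|h\|_1$, we have $\sum d_n\le t$. Off $S$ we have $\pi_n(z)\ge t\pi_n(h)/2$.

In case 2), concavity shows that passing from $x$ to $z$ loses at most $t\phi(\delta)/\delta$ of entropy on $S$, and gains at least $\frac t2(H_\phi(h)-k\phi(1/k))$ off $S$. As $\delta\le1/k$, we have $k\phi(1/k)\le\phi(\delta)/\delta$, so the gain is larger.

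In case 3), the loss is at most $\sum_{n\in S}\phi(d_n)\le k\phi(t)$. The gain is at least $\phi(1/2)\phi(t)\sum_{n\notin S}\phi(\pi_n(h))$. ∎

## 3 Methodology

### 3.1 Cosine polynomials

Our first tool turns an approximate kernel vector into an exact one.

**Proposition 2.** *Let $g$ be supported in $\{0,\dots,l\}$, let $1\le r\le l$ and $0<\theta\le\pi$. Given at most $r+1$ points of $[0,\theta]$, there is $v$ supported in $\{0,\dots,r\}$ with $\hat v=\hat g$ at these points and*
$$\|v\|_1\le\Big(\frac{el}{r\sin(\theta/2)}\Big)^{2r}M_g(\theta).$$

**Proof.** Write $\hat g(\omega)=p(\cos\omega)$ with $\deg p\le l$. V. Markov's inequality [2] bounds the $s$-th derivative of such a polynomial on $[-1,1]$ by $\prod_{i<s}\frac{l^2-i^2}{2i+1}$ times its maximum. After rescaling, it gives
$$\max_{[\cos\theta,1]}\frac{|p^{(s)}|}{s!}\le\frac{2^sl^{2s}}{(2s)!\,\sin^{2s}(\theta/2)}M_g(\theta).$$
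Interpolate $p$ in Newton's form. A product of $s$ factors $\cos\omega-\cos\omega_i$ has cosine coefficients of $\ell_1$ norm at most $2^s$. With $X=2l/\sin(\theta/2)\ge2r$, we obtain
$$\|v\|_1\le M_g(\theta)\sum_{s\le r}\frac{X^{2s}}{(2s)!}\le M_g(\theta)\Big(\frac{eX}{2r}\Big)^{2r}.\qquad∎$$

Next is Turán's lemma [16], with the exponent that is appropriate for cosines.

**Proposition 3.** *If $g$ has at most $j+1$ non-zero entries, $j\ge1$ and $0<b\le a$, then $M_g(a)\le(2ea/b)^{2j}M_g(b)$.*

**Proof.** For $\omega\in[b,a]$, put $l=\lceil j\omega/b\rceil$ and $t=\omega/l\le b/j$. Apply Proposition 2 with $\theta=\pi$ and $r=j$ to the function $\cos(l\xi)$, at the points $\xi=\arccos\cos(nt)$, $n\in\operatorname{supp}(g)$. We get $\cos(n\omega)=\sum_{s\le j}v_s\cos(snt)$ on the support, with $\|v\|_1\le(el/j)^{2j}$. Hence $\hat g(\omega)=\sum_{s\le j}v_s\hat g(st)$. It remains to note that $l/j\le2a/b$. ∎

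**Proposition 4.** *There is an absolute constant $C_1\ge1$ with the following property. Let $A$ be random and $1\le J\le m$. With probability at least $1-(4Nm)^J2^{-m}$, every $h\in\ker(A)$ satisfies*
$$M_{h'}(\theta)\le C_1^J\|h-h'\|_1,$$
*where $h'$ keeps the $J$ largest entries of $h$.*

**Proof.** We have $|\hat h'(\omega_i)|\le\|h-h'\|_1$. So it suffices to show that $M_g(\theta)\le C_1^J$ for every $J$-sparse $g$ with $\max_i|\hat g(\omega_i)|\le1$.

Nazarov's inequality [12] states that $\sup_I|f|\le(C|I|/|E|)^{n-1}\sup_E|f|$ for $f(t)=\sum_{j=1}^nc_je^{i\lambda_jt}$ with real $\lambda_j$, an interval $I$ and a measurable $E\subset I$. Take $C_1=(2C)^2$. Then $M_g(\theta)>C_1^J$ implies that $\{|\hat g|\le1\}$ occupies at most half of $[0,\theta]$.

Fix a support of size $J$. The corresponding columns are almost surely independent, so the constraints $|\hat g(\omega_i)|\le1$ define a bounded polytope. The convex function $M_g(\theta)$ is largest at a vertex, which is the unique solution of $J$ equations $\hat g(\omega_i)=\pm1$. Fix these indices and signs, and condition on these $J$ frequencies. If the solution has $M_g(\theta)>C_1^J$, it satisfies the other constraints with probability at most $2^{J-m}$. There are at most $(2Nm)^J$ choices of support, indices and signs. ∎

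We will combine this with two elementary bounds. If $q\le1/2$, $\|h\|_1=1$ and $\|h\|_q^q\le Q$, then
$$\|h\|_\infty\ge Q^{-2},\qquad\|h-h'\|_1^q\le Q^q(Q/J)^{1-q}. \tag{4}$$
They follow from $\|v\|_1\le\|v\|_\infty^{1-q}\|v\|_q^q$ and $\|h-h'\|_\infty^q\le Q/J$.

**Proposition 5.** *Let $F>2$ and $\delta_F=(\pi-\theta)/3$. There is $C_F$ such that the following holds for $N\ge C_Fm$ and arbitrary frequencies. If $f(t)=\prod_i\operatorname{sinc}(a_it)$ with $a_i>0$ and $\sum a_i\le\delta_F$, then $\ker(A)$ contains a vector $h$ with*
$$h_0\ge1/4,\qquad|h_n|\le|f(n)|+e^{-m}1_{\{n\le m\}}.$$

**Proof.** Let $R=am$ with an integer $a\ge2$, and put $f_1(t)=f(t)\operatorname{sinc}(\delta_Ft/R)^R$. This is the characteristic function of a continuous density supported in $[-2\delta_F,2\delta_F]$. Put $g_0=1/2$ and $g_n=(-1)^nf_1(n)$ for $n\ge1$. The Fourier series of the density, evaluated at $\pi-\omega$, shows that $\hat g=0$ on $[0,\theta]$.

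Let $l=\lceil eR/\delta_F\rceil$. For $n>l$ we have $|g_n|\le e^{-R}(l/n)^2$. The truncation $g'$ of $g$ to $n\le l$ therefore has $M_{g'}(\theta)\le le^{-R}$. Proposition 2 with $r=m$ gives $v$ such that $\hat v=\hat g'$ at all the frequencies and $\|v\|_1\le(Ca)^{3m}e^{-am}$, where $C$ depends only on $F$. For $a=a(F)$ large, this is at most $e^{-m}/4$. Take $h=g'-v$, and take $C_F$ so large that $N>l$. ∎

### 3.2 Sequences with a spectral gap

**Theorem 1.** (Rearrangement inequality) *Let $0<\theta<\pi$, and let $0\ne g\in\ell_1(\mathbb Z)$ satisfy $\sum_ng_ne^{in\omega}=0$ for $|\omega|\le\theta$. Then, with an absolute constant $C$,*
$$\sum_{j\ge1}\frac1{j^2}\log\frac{g_1^*}{g_j^*}\le C\log\frac{2\pi}\theta.$$

**Remark.** Beurling's gap theorem [10] restricts the decay of $g$ in its natural order, while here the large entries may lie anywhere. The mere convergence of the series can also be deduced from Poltoratski's solution of the type problem [13]. The same series appears in Sibilev's theorem on Wolff–Denjoy series [15], and [1] studies a related extremal problem for measures with prescribed masses. We have not found the bound in terms of $\theta$ in the literature.

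Its order is optimal as $\theta\to0$. Indeed, let $\chi$ be a smooth cutoff equal to 1 on $[-1,1]$. The Fourier coefficients of $(1-e^{i\omega})(1-\chi(\omega/\theta))$ have $g_3^*/g_1^*=O(\theta^2)$.

**Proof.** Normalize $g_1^*=1$, and define for $\operatorname{Im}z\ge0$
$$G(z)=\frac1{11}\sum_n\frac{g_n}{(z+i/2-n)^2},\qquad u=-\log|G|.$$
Since $\sum_n|z+i/2-n|^{-2}\le4+2\pi<11$, we have $|G|\le1$ and $|G'|\le4$. At the position of the largest entry, $|G|\ge(4-\pi^2/3)/11>1/16$.

The formula $\zeta^{-2}=-\int_0^\infty\omega e^{i\omega\zeta}d\omega$ and the spectral gap show that $e^{-i\theta z}G(z)$ is bounded. The Poisson inequality for bounded analytic functions gives
$$u(x+iy)\ge\theta y+\frac1\pi\int_{\mathbb R}\frac{y\,u(t)\,dt}{(x-t)^2+y^2}. \tag{5}$$
The function $\Lambda(y)=\inf_xu(x+iy)$ is continuous, and it is concave by the three lines theorem. Also $0\le\Lambda(0)<\log16$ and $\Lambda(y)\ge\theta y$. For $s\ge1$ define $y_s$ by $\Lambda(y_s)=4^s$, and put
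$$\theta_s=4^s/y_s,\qquad n_s=\#\{n:|g_n|>e^{-4^s}\},\qquad a_s=4^s/n_s.$$
By concavity $\theta_1\ge\theta_2\ge\dots\ge\theta$. From $4y_1\ge1/16-e^{-4}$ we get $\theta_1\le400$.

Let $G_s$ be the part of $G$ formed by the $n_s$ largest entries. It is rational, with $2n_s$ poles and at most $2n_s$ zeros, and $|G-G_s|\le e^{-4^s}$. Since $(e^{4^s/2}-1)/2\ge e^{4^{s-1}}$, we obtain
$$u(z)<4^s/2\ \Longrightarrow\ |G_s(z)|\ge e^{4^{s-1}}\sup_x|G_s(x+iy_s)|. \tag{6}$$
We use (6) in two ways.

First, let $E_s=\{t\in\mathbb R:u(t)<4^s/2\}$. For every $\zeta\in\mathbb C$,
$$\int_{\mathbb R}\bigg|\log\frac{|t-\zeta|}{|t+iy_s-\zeta|}\bigg|\,dt=\pi\big||\operatorname{Im}\zeta|-|y_s-\operatorname{Im}\zeta|\big|\le\pi y_s.$$
Summing over the zeros and poles of $G_s$ and using (6), we get $4^{s-1}|E_s|\le4\pi n_sy_s$. That is, $|E_s|\le16\pi y_s/a_s$. For $s\ge r$, the Poisson measure of $\mathbb R\setminus E_s$ at any point of height $y_r$ is therefore at least
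$$\frac2\pi\arctan\frac{2y_r}{|E_s|}\ge\frac{y_r}{16\pi y_s}\min\{1,a_s\}.$$
On the real line $u\ge\sum_s4^{s-1}1_{\mathbb R\setminus E_s}$. Insert this in (5) at height $y_r$, take the infimum over $x$ and divide by $y_r$. We find
$$\theta_r\ge R_r:=\theta+\frac1{64\pi}\sum_{s\ge r}\theta_s\min\{1,a_s\}.$$
Hence $R_{r+1}\le R_r(1-\min\{1,a_r\}/(64\pi))$. As $\theta\le R_r\le400$, it follows that
$$\sum_s\min\{1,a_s\}\le64\pi\log(400/\theta). \tag{7}$$

Second, let $s\ge2$. For each pole $p$ of $G_s$, counted with multiplicity, multiply $G_s$ by $(z-p)/(z-p')$, where $p'$ is the reflection of $p$ in the line $\operatorname{Im}z=y_s$. The product is bounded and analytic below that line. Each factor has modulus 1 on the line, and modulus at least $y_{s-1}/(2y_s)$ at height $y_{s-1}$. Some point of height $y_{s-1}$ has $u<4^s/2$. So (6) and the maximum principle give $4^{s-1}\le2n_s\log(2y_s/y_{s-1})$, whence
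$$a_s\le17+8\log(\theta_{s-1}/\theta_s).$$
Together with $a_1\le4$ and (7), this yields
$$\sum_sa_s\le17\sum_s\min\{1,a_s\}+8\log(400/\theta)\le C\log(2\pi/\theta).$$
Finally, $\log(1/g_j^*)\le4+\sum_{s:\,n_s<j}4^{s+1}$. The series in the theorem is thus at most $7+4\sum_sa_s$. ∎

## 4 Recovery analysis for fixed oversampling

For a generator $\phi$, put
$$\Sigma(\phi)=\sum_{j\ge1}\min_{0<t\le1}\Big\{\phi(t)+\frac{\log(1/t)}{j^2}\Big\}.$$

**Theorem 2.** (Dichotomy) *Let $F>2$ and let $\phi$ be a generator.*

1) *Suppose $\Sigma(\phi)<\infty$. There is $k_0=k_0(\phi,F)$ such that, for all $m$, all $N\ge C_Fm$ and arbitrary frequencies, no $x$ with $\|x\|_1\ge k_0\|x\|_\infty$ is a solution of (2).*

2) *Suppose $\Sigma(\phi)=\infty$, and let $0<\delta\le1$. There is $C=C(\phi,F,\delta)$ such that, for random $A$ with $m\ge C\log N$, the following holds with probability at least $1-1/N$. Problem (2) recovers every $x\neq0$ whose non-zero entries have modulus at least $\delta\|x\|_1$. If $\phi$ is supermultiplicative, it recovers every $x\neq0$ with at most $1/\delta$ non-zero entries.*

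**Remark.** Taking $t$ to be a negative power of $j$ shows that every Rényi generator falls under 1). To locate the boundary, consider the supermultiplicative generators
$$\phi_\alpha(t)=\Big(1+\frac{\log(1/t)}{1+\alpha}\Big)^{-\alpha},\qquad\alpha>0.$$
The $j$-th term of $\Sigma(\phi_\alpha)$ has order $j^{-2\alpha/(1+\alpha)}$. Hence $\phi_\alpha$ falls under 2) exactly when $\alpha\le1$.

**Proof.** Write $\phi'(0)=\lim_{t\to0}\phi(t)/t\in(1,\infty]$. By concavity,
$$H_\phi(z)\ge\phi(p)/p,\qquad p=\|z\|_\infty/\|z\|_1. \tag{8}$$

1) Let $\epsilon_j$ attain the $j$-th minimum, and put $U_j=\log(1/\epsilon_j)$. Adding the optimality inequalities for two indices shows that $U_j$ is non-decreasing. Both $\sum\phi(\epsilon_j)$ and $\sum U_j/j^2$ converge. In particular, $U_j\to\infty$ and $U_j=o(j)$.

We use Ingham's product construction [9]. Let $t_i=\min\{j:U_j\ge i\}$ for $i\ge1$. Then $\sum1/t_i\le\sum U_j/j^2$, so we can choose $i_0$ with $\sum_{i>i_0}e/t_i\le\delta_F$. Put $f(t)=\prod_{i>i_0}\operatorname{sinc}(et/t_i)$. At $t=j$, each factor with $i\le U_j$ has modulus at most $1/e$. Hence $|f(j)|\le e^{i_0+1}\epsilon_j$.

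Since $e^{-n}=O(\epsilon_n)$, Proposition 5 gives $h\in\ker(A)$ with $1/4\le h_0\le2$ and $|h_n|\le C\epsilon_n$ for $n\ge1$. Here and below the constants depend only on $\phi$ and $F$. As $\phi$ is concave and $\phi(t)\ge t$, we get $H_\phi(h)\le C'$ and $\pi_0(h)\ge c>0$. If $\phi'(0)$ is finite, we also have
$$H_\phi(h)\le\phi'(0)-\big(c\phi'(0)-\phi(c)\big)<\phi'(0).$$
In both cases $H_\phi(h)\le B$ for a constant $B<\phi'(0)$. Choose $k_0$ with $k_0\phi(1/k_0)>B$, and apply (8) and Proposition 1.

2) Here $\phi'(0)=\infty$, since otherwise $t=j^{-2}$ would show that $\Sigma(\phi)<\infty$. We claim that there is $\eta>0$, independent of $N$, such that
$$\|h\|_1=1,\quad\frac1\theta\int_0^\theta\hat h^2\le\eta\quad\Longrightarrow\quad H_\phi(h)>3/\delta. \tag{9}$$

Suppose not. Then there is a sequence of vectors with $\|h\|_1=1$ and $H_\phi(h)\le3/\delta$ whose integrals tend to zero. By (8), their largest entries stay away from zero. Write each $\hat h$ as a two-sided exponential series, and translate its coefficients so that the largest is at the origin. This does not change the modulus of the series.

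A subsequence converges coordinatewise, and weakly in $\ell_2$, to a non-zero $g\in\ell_1(\mathbb Z)$ with $\|g\|_1\le1$. The Fourier series of $g$ vanishes on $[-\theta,\theta]$. Fatou's lemma gives $\sum\phi(g_j^*)\le6/\delta$, and Theorem 1 gives $\sum j^{-2}\log(1/g_j^*)<\infty$. Choosing $t=g_j^*$ in the $j$-th minimum contradicts $\Sigma(\phi)=\infty$. This proves (9).

By Hoeffding's inequality, with probability at least $1-4Ne^{-m\eta^2/2}$, each average $\frac1m\sum_i\cos(n\omega_i)$ with $n<2N$ is within $\eta$ of its mean. If $\|h\|_1=1$, then the cosine coefficients of $\hat h^2$ have $\ell_1$ norm at most 1. So on this event every normalized kernel vector satisfies the hypothesis of (9). Parts 2) and 3) of Proposition 1 now apply, because $\phi\le1$ and $\phi(1/2)\ge1/2$. ∎

For the $q$-ratio sparsity, the bound in 1) has order $1/q$.

**Proposition 6.** *Let $F>2$ and $0<q\le1/2$.*

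1) *There is $C_F'$ such that $\kappa_q(A)\le C_F'/q$ for $N\ge C_Fm$ and arbitrary frequencies.*

2) *There are absolute constants $c,C>0$ such that, if $q\le c/(k\log F)$, $m\ge Ck\log N$ and $A$ is random, then (1) recovers all non-zero $k$-sparse signals with probability at least $1-2^{-m/2}$.*

**Proof.** 1) Apply Proposition 5 to $f(t)=\operatorname{sinc}(\delta_Ft/r)^r$ with $r=\lceil2/q\rceil$. We have $|f(n)|^q\le\min\{1,r^2/(\delta_Fn)^2\}$ and $(m+1)e^{-qm}\le2/q$. Hence $s_q(h)^{1-q}=O_F(1/q)$, and $q^{-q/(1-q)}$ is bounded.

2) Use Proposition 4 with $J=300k$. Suppose that $h\in\ker(A)$ has $\|h\|_1=1$ and $\|h\|_q^q\le3k$. Propositions 3 and 4 give $\|h\|_\infty/2\le(eF)^{2J}C_1^J\|h-h'\|_1$. By (4),
$$10\le\big(2(3k)^3(eF)^{2J}C_1^J\big)^q,$$
which is false for small $c$. So every normalized kernel vector has $\|h\|_q^q>3k$, and (3) holds. ∎

## 5 Sharp thresholds for large oversampling

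**Definition 2.** For $c>0$ let $b_j(c)=\min\{1,c/(j(j+1))\}$. Define $K(\lambda)$ for $\lambda>0$ by
$$\lambda=\frac12\sum_{j\ge1}\frac{\log(1/b_j(c))}{j(j+1)},\qquad K(\lambda)=2+\sum_{j\ge1}b_j(c), \tag{10}$$
and put $K(\infty)=2$.

As $c$ increases from 0 to $\infty$, $\lambda$ decreases continuously and strictly from $\infty$ to 0, while $K$ increases from 2 to $\infty$. Comparison with integrals gives $\lambda\sim c^{-1/2}$ and $K\sim2\sqrt c$ as $c\to\infty$. Thus $K(\lambda)\sim2/\lambda$ as $\lambda\to0$, and $\log K$ is a uniformly continuous function of $\log\lambda$. Taking $c=k(k-1)$ and summing by parts, we find for $k\ge2$ that
$$K(\gamma_k)=2k,\qquad\gamma_k=\sum_{j\ge k}\frac1{2j}\log\frac{j+1}{j-1}\ge\frac1k. \tag{11}$$

**Theorem 3.** (Sharp thresholds) *Consider any sequence of parameters $(m,N,F,q)$ with $0<q\le\infty$. Put $K=K(q\log F)$ and assume that*
$$F\to\infty,\qquad N\ge Fm,\qquad\frac m{K\log N}\to\infty. \tag{12}$$
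*For random $A$, we have $\kappa_q(A)/K\to1$ in probability. Moreover, for each fixed $\varepsilon\in(0,1)$, the following hold for problem (1) with probability tending to one.*

1) *No $x$ with $s_q(x)\ge(1+\varepsilon)K$ is a solution.*

2) *Every $x\neq0$ with at most $(1-\varepsilon)K-1$ non-zero entries, at mutual distances at least $FK\log^2F$, is recovered.*

3) *All non-zero $k$-sparse signals are recovered if $2k\le(1-\varepsilon)K$. Some non-zero $k$-sparse signal is not a solution if $2k\ge(1+\varepsilon)K$.*

**Remark.** For fixed $k\ge2$, uniform recovery ends at $q\sim\gamma_k/\log F$; for instance, $\gamma_2\approx0.677$. When $K\to\infty$ and $N$ is large enough to hold the signals in 2), parts 1) and 2) match for equal spikes. Separation then doubles the recoverable number of spikes, and no choice of support does better. For every fixed $q>0$ we have $K\to2$, so in this regime no sharpening of the conditions in [19] can cover three equal spikes. The negative statements hold for arbitrary frequencies.

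We write $L=\log F$ and $\lambda=qL$. In Sections 5.1 and 5.2 we assume (12) and that $\lambda$ is bounded. Then
$$\lambda K\asymp1,\qquad qK\asymp1/L,\qquad K^q\to1. \tag{13}$$
In particular, $s_q(z)=(1+o(1))\|z\|_q^q/\|z\|_1^q$ whenever the latter ratio is $O(K)$.

### 5.1 Construction of kernel vectors

**Proposition 7.** *Fix $\eta\in(0,1)$. Let $1=b_0\ge b_1\ge\dots>0$ satisfy*
$$\sum_{j\ge1}\frac{\log(1/b_j)}{j(j+1)}\le2(1-\eta)\lambda, \tag{14}$$
*and let $1\le k=O(K)$ satisfy $b_{k-1}=1$. For large $F$ and arbitrary frequencies, $\ker(A)$ contains $h$ with*
$$\tfrac12\,4^{-k}\le|h_n|\le3\quad(0\le n\le k),\qquad\sum_{n>k}|h_n|^q\le(1+o(1))\sum_{j\ge k}b_j+o(K).$$

**Proof.** We take a divided difference whose nodes spread out at a rate prescribed by $(b_j)$. Define
$$\tilde\rho_1=1,\qquad\tilde\rho_{j+1}=\tilde\rho_j\,(b_{j-1}/b_j)^{1/(2qj)}.$$
Summation by parts in (14) gives $\tilde\rho_j\le F^{1-\eta}$.

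Put $J=\lceil K\sqrt L\rceil$, $r=\lceil2/q\rceil$ and $d=\lceil F^{1-\eta/2}\rceil$. By (13), $qJ\to0$ and eventually $k<J<r$. Let
$$\rho_j=\lfloor\tilde\rho_j\rfloor\quad(j\le J),\qquad\rho_j=d\max\{1,2-r/j\}\quad(j>J).$$
This sequence is non-decreasing and at most $2d$. The nodes are the integers $n_0=0$ and $n_j=j\rho_j$ for $1\le j\le D=\lceil9m/\eta\rceil$. We have $n_j=j$ for $j\le k$, and $n_D<Fm$ for large $F$.

Define $g$, supported on the nodes, by
$$g_{n_j}=\prod_{i=1}^D(-n_i^2)\Big/\prod_{0\le i\le D,\ i\ne j}(n_j^2-n_i^2).$$
Then $g_0=1$, and $|g_{n_j}|=\prod_{1\le i\le D,\,i\ne j}|1-n_j^2/n_i^2|^{-1}$ for $j\ge1$.

*Size of the entries.* For $i<j$ we have $n_j^2/n_i^2-1\ge(\rho_j/\rho_i)^2(j^2/i^2-1)$. For $i>j$ we have $1-n_j^2/n_i^2\ge1-j^2/i^2$. Euler's sine product gives $\prod_{i\ge1,\,i\ne j}|1-j^2/i^2|=1/2$. Therefore
$$|g_{n_{j+1}}|^q\le2^q\beta_j,\qquad\beta_j:=\prod_{i=1}^j\Big(\frac{\rho_i}{\rho_{j+1}}\Big)^{2q}=\prod_{i=1}^j\Big(\frac{\rho_i}{\rho_{i+1}}\Big)^{2qi}.$$
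For $j<J$, rounding costs little: $\beta_j\le4^{qJ}b_j=(1+o(1))b_j$. The jump at $J$ gives $\beta_J\le e^{-\eta\lambda J}$. For $i\ge r$,
$$2qi\log\frac{\rho_{i+1}}{\rho_i}\ge\frac{qr}{i+1}\ge\frac2{i+1},$$
so $\beta_j\le\beta_J(r+1)^2/(j+2)^2$ for $j\ge r$. Since $r=O(KL)$ and $\lambda J\asymp\sqrt L$, we obtain
$$\sum_{j\ge J}\beta_j\le2(r+1)e^{-\eta\lambda J}=o(K).$$
For $1\le j\le k$, we also have
$$2\ge|g_j|\ge\prod_{i=1}^{j-1}\frac{i^2}{j^2-i^2}=\binom{2j-1}j^{-1}\ge4^{-k}.$$

*Correction.* Up to sign, $\hat g(\omega)$ is $\prod_{i\ge1}n_i^2$ times the divided difference of $t\mapsto\cos(\omega\sqrt t)$ at the points $n_j^2$. Comparing power series shows that
$$\frac{d^D}{dt^D}\cos\sqrt t=(-1)^D\frac{D!}{(2D)!}\,\mathbb E\cos(\xi\sqrt t),$$
where $\xi$ has density proportional to $(1-\xi^2)^{D-1}$ on $[-1,1]$. For large $F$ we have $2d\theta\le F^{-\eta/3}$, and hence
$$M_g(\theta)\le\frac{D!^2}{(2D)!}(2d\theta)^{2D}\le F^{-6m}.$$
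Proposition 2 provides $v$, supported in $\{0,\dots,m\}$, with $h=g-v\in\ker(A)$ and
$$\|v\|_1\le(eF^2/2)^{2m}F^{-6m}\le F^{-m}\le\tfrac12\,4^{-k}.$$
Finally, $\|v\|_q^q\le(m+1)e^{-\lambda m}=o(1/\lambda)=o(K)$, because $\lambda m\to\infty$. ∎

### 5.2 The matching lower bound

**Proposition 8.** *For random $A$, the following holds with probability tending to one. For every $h\in\ker(A)$ with $\|h\|_1=1$ and $\|h\|_q^q\le3K$, there is an interval $I$ of length less than $FKL^2$ such that $\|h_I\|_q^q\ge(1-o(1))K$, uniformly in $h$.*

**Proof.** Choose integers $J$ with $J/K\to\infty$, $J\le KL^{1/4}$ and $J\log N=o(m)$. Then $qJ=O(L^{-3/4})$, and the event of Proposition 4 has probability tending to one. On this event, (4) gives
$$\|h\|_\infty^q\to1,\qquad M_{h'}(\theta)^q\to0.$$

*Localization.* Let $p$ be the position of the largest entry, and put $R=2\lceil JL\rceil$, so that $qR\to\infty$. The function $W(t)=\operatorname{sinc}(\theta t/(2R))^R$ equals $\mathbb E\cos(t\xi)$ for a random variable with $|\xi|\le\theta/2$. Put
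$$w_n=\tfrac12\big(W(n-p)+W(n+p)\big)=\mathbb E[\cos(n\xi)\cos(p\xi)].$$
Then $0\le w_n\le1$ and $w_p\ge1/2$. Outside $I=[p-RF,p+RF]$ we have $w_n\le e^{-R}$.

The cosine polynomial of $(w_nh'_n)$ is $\frac12\mathbb E[\cos(p\xi)(\hat h'(\omega+\xi)+\hat h'(\omega-\xi))]$. Let $g$ be the restriction of $(w_nh_n')$ to $I$. It is $J$-sparse, and $M_g(\theta/2)\le M_{h'}(\theta)+e^{-R}$. Since $\theta/2=\pi/F$, we have
$$M_g(\pi)^q\to1,\qquad M_g(\pi/F)^q\to0.$$
As $|g_n|\le|h_n|$, it remains to bound $\|g\|_q^q$ from below.

*Iteration of Turán's lemma.* Let $T=\lceil\sqrt L\rceil$ and $B=F^{1/T}$. For $0\le t\le T$ put
$$M_t=M_g(\pi B^{-t}),\qquad u_t=q\log(M_0/M_t).$$
Then $u_T\to\infty$. With $\sigma=\|g\|_1-g_1^*$, evaluation at $\omega=0$ gives $g_1^*\le M_T+\sigma$. Hence $M_0\le M_T+2\sigma$, and eventually $g_2^*\ge M_0/(4J)$.

Let $j_t+1$ be the number of entries of $g$ of modulus at least $M_t/(4J)$. Then $1\le j_t\le J$, and the other entries have $\ell_1$ norm at most $M_t/4$. Proposition 3 yields
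$$M_{t-1}\le\tfrac14M_t+\tfrac54(2eB)^{2j_t}M_t\le(7B)^{2j_t}M_t.$$
Thus $u_t-u_{t-1}\le2qj_t\log(7B)=O(L^{-1/4})$. Setting $j(u)=j_t$ on $(u_{t-1},u_t]$, we get
$$\int_0^{u_T}\frac{du}{j(u)}\le2qT\log(7B)=(1+o(1))\,2\lambda. \tag{15}$$
For $u\in(u_{t-1},u_t]$, at least $j(u)+1$ entries satisfy
$$|g_n|^q\ge\big(M_0/(4J)\big)^qe^{-u_t}\ge(1-o(1))e^{-u}.$$
Integrating over the levels gives
$$\|g\|_q^q\ge(1-o(1))\int_0^{u_T}(j(u)+1)e^{-u}\,du. \tag{16}$$

*Optimization.* Let $c$ correspond to $\lambda$ in (10). Then $\sqrt c$ and $c\lambda$ are both $O(K)$. Over positive integers $j$, the quantity $je^{-u}+c/j$ is minimized by the least $j$ with $j(j+1)\ge ce^u$. Call it $j_c(u)$. We have
$$j_c(u)=1+\#\{j\ge1:j(j+1)<ce^u\},\qquad\frac1{j_c(u)}=\sum_{j\ge j_c(u)}\frac1{j(j+1)}.$$
Integrating and using (10), we find $\int_0^\infty j_ce^{-u}du=K-1$ and $\int_0^\infty du/j_c=2\lambda$.

The minimum is at most $2\sqrt c\,e^{-u/2}+e^{-u}$, so its integral over $u>u_T$ is $o(K)$. Consequently,
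$$\int_0^{u_T}\Big(j(u)e^{-u}+\frac c{j(u)}\Big)du\ge K-1+2c\lambda-o(K).$$
Subtract $c$ times (15) and insert the result in (16). This gives $\|g\|_q^q\ge(1-o(1))K$. ∎

### 5.3 Proof of Theorem 3

By passing to subsequences, we may assume that $\lambda$ is bounded or that $\lambda\to\infty$.

*Bounded $\lambda$.* Apply Proposition 7 with $k=1$ to the profile in (10) for the parameter $(1-\eta)\lambda$. It gives $\kappa_q(A)\le(1+o(1))K((1-\eta)\lambda)$ for every fixed $\eta$. Proposition 8 gives $\kappa_q(A)\ge(1-o(1))K$. Hence $\kappa_q(A)/K\to1$, and 1) follows from Proposition 1.

Let $h\in\ker(A)$ have $\|h\|_1=1$, and let $S$ be a support of size $k\le K$. By Proposition 8, $\|h_{S^c}\|_q^q\ge(1-o(1))K-k$. So (3) holds when $2k\le(1-\varepsilon)K$.

If $S$ is separated as in 2), it meets the interval $I$ at most once. Then $\|h_{S^c}\|_q^q\ge(1-o(1))K-1$, a bound that is also clear when $\|h\|_q^q>3K$. Again (3) holds, which proves 2).

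For the negative part of 3), it suffices to take $k=\lceil(1+\varepsilon)K/2\rceil\ge2$. By (11) and uniform continuity, $\gamma_k\le(1-2\eta)\lambda$ for some $\eta=\eta(\varepsilon)>0$. Choose
$$b_j=1\quad(j<k),\qquad b_j=e^{-\eta}\frac{k(k-1)}{j(j+1)}\quad(j\ge k).$$
The left side of (14) is $2\gamma_k+\eta/k\le(2+\eta)\gamma_k\le2(1-\eta)\lambda$. Take $h$ from Proposition 7, and put $x=-h_{\{0,\dots,k-1\}}$ and $z=x+h$. Then $Az=Ax$, and $|h_n|^q\to1$ uniformly for $n\le k$. Therefore
$$s_q(x)=(1+o(1))k,\qquad s_q(z)\le1+e^{-\eta}(k-1)+o(k).$$
Since $k\ge2$, eventually $s_q(z)<s_q(x)$.

*The case $\lambda\to\infty$.* Now $K\to2$, so the positive statements in 2) and 3) are eventually empty. For each fixed $\lambda_0>0$, monotonicity in $q$ gives
$$\kappa_q(A)\le\kappa_{\lambda_0/L}(A)\le(1+o(1))K(\lambda_0).$$
Hence $\kappa_q(A)\le2+o(1)$, which also proves 1).

For the lower bound, fix $a\in(0,\pi/2)$. For each $n$ and $i$, the event $|\cos(n\omega_i)|\ge\cos a$ has probability at least $a/\pi$. Since $m/\log N\to\infty$, with probability tending to one every column has such an entry. Use the corresponding row for the largest entry of a kernel vector $h$. It gives $s_q(h)\ge s_\infty(h)\ge1+\cos a$. Thus $\kappa_q(A)\to2$.

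It remains to show failure for $k=2$. Take $b_1=1$ and $b_j=1/(100j(j+1))$ for $j\ge2$. This profile satisfies (14) with $\eta=1/2$ and a large constant $\lambda_0$ in place of $\lambda$. Apply Proposition 7 with the exponent $\lambda_0/L\le q$, and define $x$ and $z$ as above. Then
$$s_q(z)\le s_{\lambda_0/L}(z)\le1+\tfrac1{200}+o(1),\qquad s_q(x)\ge s_\infty(x)\ge1+\tfrac1{96}.$$
So $x$ is not a solution. ∎

## 6 Conclusion

On oversampled DCT matrices with $F>2$ and $N\ge C_Fm$, global minimization of the $q$-ratio sparsity with a fixed $q>0$ recovers a bounded number of equal spikes, however large $m$ is. The bound can be raised by decreasing $q$, at the rate given by Proposition 6 and, for large $F$, with the sharp constants of Theorem 3. Within the entropies of Definition 1, it disappears exactly when $\Sigma(\phi)=\infty$.

Two questions remain open. For fixed $F$ we have found the order of $\kappa_q(A)$ as $q\to0$, but not its leading constant. Also, the constant in Theorem 2, part 2), comes from compactness, so it does not show how fast the recoverable sparsity grows with $m$ for a borderline generator such as $\phi_1$.
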